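# There Is No Cheap Gradient Principle For Axiomatic Feature Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation returns the gradient of a network with $n$ weights in $O(n)$ operations, whatever the number $d$ of input features. No attribution method satisfying the standard axioms of completeness, dummy and linearity is known to be this fast on general networks. We show that none exists. On ReLU networks, the cheapest such method takes $\Theta(n\cdot\min\{n,d\})$ operations in the worst case. The lower bound is unconditional and holds for every deterministic algorithm built from real arithmetic and comparisons, with full access to the weights. The proof places a locally constant Taylor root point inside the explained network, so that one explanation depends on many unrelated derivatives. Under the Orthogonal Vectors conjecture, an overhead of $d^{1-o(1)}$ persists for randomized approximation. If the symmetry axiom is added, every method is #P-hard.

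## 1 Introduction

Feature attribution methods divide a model's prediction among its inputs. Their quality is hard to measure, so they are often judged by axioms. Three axioms are shared by Shapley values and Integrated Gradients (Shapley, 1953; Sundararajan et al., 2017). The scores should add up to the change in the output, ignored features should score zero, and the scores should be linear in the model.

In practice, these axioms are expensive. LRP, the Deep Taylor Decomposition and DeepLIFT run about as fast as backpropagation (Bach et al., 2015; Montavon et al., 2017; Shrikumar et al., 2017), but they do not satisfy all three. The methods that do satisfy them evaluate the network many times. Hesse et al. (2021) describe having to *"trade off high-quality attributions, satisfying desirable axioms, against the time required to compute them"*, and they avoid this by restricting the architecture.

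It is not obvious that the trade-off is necessary. The axioms admit infinitely many methods, and an algorithm may inspect the weights in any way it likes. The gradient also appears to need $d$ evaluations, yet the *cheap gradient principle* delivers it at constant overhead (Baur & Strassen, 1983). *Does any axiomatic attribution method admit such a shortcut? If not, what does the cheapest one cost?*

Our answer builds on Sixt & Landgraf (2022), who treat the root point of a Taylor expansion as a function of the input. If this function is locally constant and stays in the right linear region, the expansion reduces to a gradient times a displacement. Little else constrains the function. They use this freedom to criticize an explanation method. We use it inside the network being explained, to construct hard instances.

Section 3 fixes the axioms and the model of computation. Section 4 contains our results. **(C1)** Every axiomatic method responds to $\lceil d/2\rceil$ disjoint input regions that a network of size $O(d)$ can tell apart. **(C2)** With one root point per region, a single explanation depends on that many derivatives of a shared subnetwork. **(C3)** The optimal cost of axiomatic attribution is therefore $\Theta(n\cdot\min\{n,d\})$. **(C4)** Under the Orthogonal Vectors conjecture, randomization and approximation cannot reduce the overhead to $d^{1-\delta}$. **(C5)** With symmetry, every method is #P-hard.

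In the worst case, then, switching the features on one at a time is optimal up to a constant factor.

## 2 Related Work

The axioms come from game theory and cost sharing (Shapley, 1953; Friedman, 2004). They were carried over to neural networks by Sundararajan et al. (2017) and studied further by Lundstrom & Razaviyayn (2025). Counterexamples show that particular fast rules violate them, including LRP and DeepLIFT (Sundararajan et al., 2017) and AttnLRP (You et al., 2025). Fast exact methods exist for special architectures: bias-free networks with the zero baseline (Hesse et al., 2021) and polynomial graph networks (Feng et al., 2026).

Hardness is known for specific methods, notably Shapley values and SHAP scores (Deng & Papadimitriou, 1994; Van den Broeck et al., 2022). These results leave open whether another method with the same axioms is cheap. In automatic differentiation, Martens et al. (2012) relate the Hessian diagonal to matrix multiplication, and Bolte et al. (2023) do the same for directional derivatives of ReLU networks. The resulting overhead bounds need either restricted circuits or the hardness of matrix multiplication.

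Our proof borrows the iterated tent map from depth separation (Telgarsky, 2016) and the counting of connected components from Ben-Or (1983). We need that count to survive a limit, as in approximative complexity (Griesser, 1986). We know of no published superlinear lower bound that covers all axiomatic methods and unrestricted arithmetic algorithms.

## 3 Background

### 3.1 Networks and Axioms

We write $[y]^+=\max\{y,0\}$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the standard basis vectors.

**Definition 1 (ReLU network).** A ReLU network is a directed acyclic graph with inputs $z_1,\dots,z_d$ and one output. Each non-input node has at least one predecessor and computes an affine function of its predecessors, optionally followed by $[\cdot]^+$. The *size* is the number of edges. The *architecture* is the network without the values of its weights and biases.

The maximum of two values costs $O(1)$ edges, since $\max\{y,y'\}=y'+[y-y']^+$. The same holds for the minimum.

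Fix an input $x$ and a baseline $b$ that differ in every coordinate. If they agree in some coordinates, our lower bounds apply with $d$ the number of remaining ones.

**Definition 2 (Axiomatic method).** An attribution method assigns a vector $A(f)\in\mathbb R^d$ to each network $f$. It is *axiomatic* if it satisfies:

- **Completeness:** $\sum_iA_i(f)=f(x)-f(b)$.
- **Dummy:** $A_i(f)=0$ if the function computed by $f$ does not depend on $z_i$.
- **Linearity:** $A(\alpha f+\beta g)=\alpha A(f)+\beta A(g)$, where the network on the left runs $f$ and $g$ in parallel.

If $f$ and $g$ compute the same function, Dummy gives $A(f-g)=0$. Hence $A$ is implementation invariant, and we treat it as a linear map on functions. We assume no continuity or positivity. After an affine change of each coordinate, which the weights and biases absorb, we may take $b=\mathbf 0$ and $x=\mathbf 1$.

**Remark 1 (The sequential method).** Let $y^{(i)}=e_1+\dots+e_i$ and $y^{(0)}=\mathbf 0$. The classical method
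$$A_i(f)=f(y^{(i)})-f(y^{(i-1)})$$
is axiomatic. At most $\min\{n,d\}$ features have an outgoing edge, so it costs $O(n\cdot\min\{n,d\})$ operations.

### 3.2 Model of Computation

**Definition 3 (Cost).** An algorithm for an architecture is a finite *algebraic computation tree* whose inputs are the weights and biases. A step either applies one of $+,-,\times,\div$ to inputs, earlier results or real constants, or it branches on whether a value is negative, zero or positive. Each leaf names $d$ output values. We write $\operatorname{cost}_A(n)$ for the least $t$ such that, for every architecture of size at most $n$, some tree of depth at most $t$ computes $A$. If there is no such $t$, the cost is infinite.

The tree may depend arbitrarily on the architecture. It need not evaluate the network or follow its layers. A forward pass and a backward pass both have depth $O(n)$.

**Theorem 1 (Milnor, 1964).** *A subset of $\mathbb R^N$ defined by polynomial equations of degree at most two has at most $2\cdot3^{N-1}$ connected components.*

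## 4 Analysis of the Cost of the Axioms

Proofs not given in this section are in Appendix A. We first find regions that the method cannot ignore, and then place a different hard computation in each.

### 4.1 Every Axiomatic Method Responds to Many Disjoint Regions

**Proposition 1 (C1).** *Let $A$ be axiomatic and $1\le q\le\lceil d/2\rceil$. There are functions $\varphi_1,\dots,\varphi_q,\chi_1,\dots,\chi_q:\mathbb R^d\to[0,1]$, computed jointly with $O(q)$ edges, such that for every $j$:*

1. *$\|A(\varphi_j)\|\ge1/d$;*
2. *wherever $\varphi_j>0$, we have $\chi_j=1$ and $\varphi_l=\chi_l=0$ for all $l\ne j$.*

*The implied constant is absolute.*

We call $\varphi_j$ a *bump* and $\chi_j$ its *plateau*. The bumps must be adapted to $A$, since different methods look at different parts of the input space. Describing $q$ unrelated locations would take about $qd$ weights. The proof instead obtains each new bump from earlier ones with $O(1)$ edges. This makes the final bound tight even when $n$ is proportional to $d$.

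### 4.2 Locally Constant Roots Put Many Derivatives Into One Explanation

Let $h:\mathbb R\to\mathbb R$ be a ReLU network, $u\in\mathbb R^q$ and $\varepsilon>0$. Define a root point function and a network by
$$
\tilde a(z)=\sum_{j}u_j\chi_j(z),\qquad
F_{u,\varepsilon}(z)=h\Big(\tilde a(z)+\varepsilon\sum_j\varphi_j(z)\Big)-h\big(\tilde a(z)\big). \tag{1}
$$

**Proposition 2 (C2).** *Suppose $h$ is affine on each interval $[u_j,u_j+\varepsilon]$, with slope $h'(u_j)$. Then*
$$A(F_{u,\varepsilon})=\varepsilon\sum_{j=1}^q h'(u_j)\,A(\varphi_j).$$

*Proof.* Where $\varphi_j>0$, the root point equals $u_j$ and both arguments of $h$ lie in $[u_j,u_j+\varepsilon]$. The first-order Taylor expansion is exact there, so $F_{u,\varepsilon}=\varepsilon h'(u_j)\varphi_j$. Where all bumps vanish, the two terms in (1) cancel. Hence $F_{u,\varepsilon}=\varepsilon\sum_jh'(u_j)\varphi_j$ on all of $\mathbb R^d$, and Linearity applies. ∎

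Between the bumps, the root point may cross many linear regions of $h$, but the cancellation hides this from $A$. The network contains two copies of $h$, while its explanation depends on $h'$ at $q$ freely chosen points.

### 4.3 The Sequential Method Is Optimal

**Theorem 2 (C3).** *There are absolute constants $c,C,n_0>0$ such that, for all $d\ge1$ and $n\ge n_0$, every axiomatic method satisfies*
$$\operatorname{cost}_A(n)\ge c\,n\min\{n,d\}.$$
*The sequential method satisfies $\operatorname{cost}_A(n)\le C\,n\min\{n,d\}$.*

For $n\ge d$, the optimal overhead over a forward pass is thus $\Theta(d)$. For $n=d$, the lower bound is quadratic in the size of the network.

**Remark 2 (No axiom can simply be dropped).** Without Completeness, one can return zero. Without Dummy, one can split $f(\mathbf 1)-f(\mathbf 0)$ equally. Without Linearity, one can return zero if this difference vanishes. Otherwise bisection finds an $i$ with $f(y^{(i)})\neq f(y^{(i-1)})$, and feature $i$ receives the whole difference. This takes $O(\log(d+1))$ evaluations.

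**Remark 3 (Completeness can be weakened).** The proof applies Completeness only to functions of a single feature. The lower bound therefore also covers leave-one-out scores and Banzhaf values.

### 4.4 Why Not Randomize or Approximate?

Theorem 2 concerns exact, deterministic computation with real numbers. For ordinary programs we obtain a conditional bound.

The Orthogonal Vectors problem asks whether two sets $U,V\subseteq\{0,1\}^D$ of size $N$ contain $u\in U$ and $v\in V$ with $\langle u,v\rangle=0$. The *Orthogonal Vectors conjecture* states that no bounded-error algorithm solves it in time $N^{2-\kappa}\operatorname{poly}(D)$ for any $\kappa>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Proposition 3 (C4).** *Fix an axiomatic method for each $d$, and constants $\delta\in(0,1)$ and $C$. Consider networks with values in $[0,1]$ and integer parameters of $O(\log(n+d))$ bits. Unless the Orthogonal Vectors conjecture fails, no randomized word-RAM algorithm running in time $O(nd^{1-\delta}+d^C)$ returns, for every such network and with probability at least $2/3$, a vector $\hat A$ with*
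$$\|\hat A-A(f)\|\le\tfrac12\|A(f)\|+\tfrac1{100d}. \tag{2}$$

### 4.5 Symmetry Makes Every Method Intractable

A fourth common axiom is **Symmetry**. For $x=\mathbf 1$ and $b=\mathbf 0$, it requires $A_i(f)=A_j(f)$ whenever exchanging $z_i$ and $z_j$ leaves the function unchanged. The sequential method violates it.

**Proposition 4 (C5).** *Fix a symmetric axiomatic method for each $d$. Computing it exactly is #P-hard under polynomial-time Turing reductions, even on networks built from minima and maxima.*

This is a short complement to Theorem 2. It combines Shapley's (1953) uniqueness argument with the Lovász (1983) extension and a standard interpolation step. The hard networks have kinks along the whole segment from $\mathbf 0$ to $\mathbf 1$. The result therefore does not conflict with Hesse et al. (2021), whose formula needs the gradient at the input to exist.

## 5 Conclusion

The trade-off between the attribution axioms and running time is inherent for general ReLU networks. Completeness, Dummy and Linearity together cost $\Theta(n\cdot\min\{n,d\})$ operations, and adding Symmetry makes exact computation #P-hard. A method that always runs at the speed of backpropagation must weaken an axiom or restrict the network.

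These are worst-case results on constructed networks. They do not exclude good approximations on typical trained models. Our bumps also rely on piecewise linear activations, so the question remains open for purely analytic activations such as Softplus.

### Broader Impact Statement

Axioms are often cited as a reason to trust an explanation. When a fast implementation is said to satisfy them, users should ask for which networks, and to what accuracy, the claim holds.

## A Proofs

### A.1 Proof of Proposition 1

The construction proceeds in stages. At stage $k$ we put $\eta=8^{-k}$. We have *scores* $s_1,\dots,s_k$ and an auxiliary function $\sigma$ on $\mathbb R^d$ such that:

- **(I1)** $s_j\le1$ for all $j$;
- **(I2)** the sets $\{s_j\ge-3\eta\}$ are pairwise disjoint;
- **(I3)** $\max\{\sigma,-3\eta\}=\max\{s_1,\dots,s_k,-3\eta\}$.

The function $\sigma$ saves us from recomputing the maximum of all scores at each stage. We call a score $s$ *visible* if $\|A([s]^+)\|\ge1/d$.

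By Dummy and Completeness, any network $g$ that depends only on $z_i$ and has $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$ satisfies $A(g)=e_i$. At stage 1 we take $s_1=\sigma=\min\{1,z_1\}$, which is therefore visible.

At stage $k$, define
$$p_j=\min\{1,\,2+s_j/\eta\},\qquad \chi_j=[p_j]^+.$$
Then $\chi_j=1$ where $s_j\ge-\eta$, and $\chi_j=0$ where $s_j\le-2\eta$. By (I2), at most one $\chi_j$ is nonzero at any point. Together with (I3), this gives
$$\sum_j\chi_j=\min\{1,[2+\sigma/\eta]^+\}. \tag{3}$$
For a feature $i$ and $a\in\{0,\dots,k\}$, define
$$\ell_a=2(k+1)z_i-2a,\qquad g_a=\min\{1,[\ell_a]^+\}.$$
Each of these ramps has $A(g_a)=e_i$.

We describe two moves that lead to stage $k+1$. Write $\eta'=\eta/8$.

**Adding a score.** Given $i$ and $a$, put
$$s_{k+1}=g_a-[2+\sigma/\eta]^+,\qquad\sigma'=\max\{\sigma,s_{k+1}\}.$$
Since $g_a\le1$, equation (3) gives
$$[s_{k+1}]^+=\Big[g_a-\sum_j\chi_j\Big]^+. \tag{4}$$
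Invariants (I1) and (I3) are immediate. For (I2), suppose $s_j\ge-3\eta'$ at some point, with $j\le k$. Then $\sigma\ge-3\eta'$ by (I3), so $s_{k+1}\le1-(2-3/8)<-3\eta'$ at that point.

**Splitting a score.** Given $i$, $j$ and $a<a'$, replace $s_j$ by the two scores
$$s_L=p_j-[\ell_a]^+,\qquad s_R=\min\{p_j,\ell_{a'}\},$$
and put $\sigma'=\max\{\sigma-2\chi_j,s_L,s_R\}$. Both new scores are at most $p_j\le1$, which gives (I1). They satisfy
$$[s_L]^+=\chi_j-\min\{g_a,\chi_j\},\qquad[s_R]^+=\min\{g_{a'},\chi_j\}. \tag{5}$$

For (I2), suppose one new score is at least $-3\eta'$ at some point. Then $p_j\ge-1$, so $s_j\ge-3\eta$, and all other old scores are below $-3\eta$. If both new scores were at least $-3\eta'$, we would have $\ell_a\le1+3\eta'$ and $\ell_{a'}\ge-3\eta'$. This contradicts $\ell_a-\ell_{a'}\ge2$.

For (I3), it suffices to show
$$\max\{\sigma-2\chi_j,-3\eta'\}=\max\big(\{s_l:l\ne j\}\cup\{-3\eta'\}\big).$$
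Where $s_j<-3\eta$, we have $\chi_j=0$, and the identity follows from the old (I3). Where $s_j\ge-3\eta$, the right side equals $-3\eta'$, and the old invariants give $\sigma\le s_j$. Moreover $s_j-2\chi_j\le-\eta$, because either $s_j<-\eta$ or $\chi_j=1$. So the left side equals $-3\eta'$ too.

**Some move creates only visible scores.** Suppose $k+1\le\lceil d/2\rceil$. Then $d\ge3$, $k<d/2$ and $(k+1)/d\le2/3$. Let
$$W=\operatorname{span}\{A(\chi_1),\dots,A(\chi_k)\}.$$
Since $\sum_i\operatorname{dist}(e_i,W)^2=d-\dim W>d/2$, some feature $i$ has
$$\operatorname{dist}(e_i,W)>1/\sqrt2>(k+1)/d. \tag{6}$$
Fix this feature. At most one plateau is nonzero at any point, so for every $a$,
$$g_a=\Big[g_a-\sum_j\chi_j\Big]^++\sum_{j=1}^k\min\{g_a,\chi_j\}. \tag{7}$$
If, for some $a$, the attribution of the first term has norm at least $1/d$, we add a score. It is visible by (4).

Otherwise, apply $A$ to (7) and use (6). For every $a$ there is a $j$ with
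$$\operatorname{dist}\big(A(\min\{g_a,\chi_j\}),W\big)\ge1/d.$$
There are $k+1$ values of $a$ and $k$ values of $j$, so some $a<a'$ share the same $j$. We split this score. By (5) and $A(\chi_j)\in W$, the attributions of $[s_L]^+$ and $[s_R]^+$ are both at distance at least $1/d$ from $W$. Both scores are therefore visible.

**Size.** Each move uses a constant number of existing nodes and adds $O(1)$ edges. In particular, it builds at most one plateau. At stage $q$, we put $\varphi_j=[s_j]^+$ and build all $q$ plateaus with $O(q)$ further edges. Visibility gives the first claim of the proposition. The second follows from (I2) and the definition of $\chi_j$. ∎

### A.2 Proof of Theorem 2

Proposition 2 says nothing about root points within $\varepsilon$ of a kink, so Ben-Or's theorem does not apply directly. We adapt its proof by letting $\varepsilon$ tend to zero.

The hyperplanes $u_j\in2^{-m}\mathbb Z$ cut $(0,1)^q$ into open cubes, which we call *cells*.

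**Lemma 1.** *Let $m\ge2$. Give each cell $K$ a label $\lambda(K)\in\mathbb R^d$, so that cells sharing a facet have different labels. Suppose an algebraic computation tree of depth $t$ outputs $\varepsilon\lambda(K)$ on input $(u,\varepsilon)$ whenever $\varepsilon>0$ and both $u$ and $u+\varepsilon\mathbf 1$ lie in $K$. Then $t\ge q(m-5)/8$.*

*Proof.* **Leading coefficients.** Represent each computed value by a numerator and a denominator, both polynomials in $(u,\varepsilon)$. An arithmetic step then takes at most four additions, subtractions and multiplications. The denominators are nonzero in every valid execution. A test therefore asks for the sign of a polynomial $P$, the product of numerator and denominator.

Remove every test whose polynomial is identically zero, keeping its zero branch. For each remaining test, write
$$P(u,\varepsilon)=\varepsilon^{r}\big(P^\circ(u)+\varepsilon P_1(u,\varepsilon)\big)$$
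with polynomials $P^\circ\ne0$ and $P_1$.

At most $2^t$ leaves are reached by using only strict branches. For such a leaf $v$, let $O_v\subseteq\mathbb R^q$ be the open set on which each $P^\circ$ along the path has the sign of the branch taken. These sets cover $\mathbb R^q$ except for the zero sets of finitely many nonzero polynomials.

**Each leaf has one label.** Let $u\in O_v\cap K$. For all $u'$ in a small ball around $u$ and all sufficiently small $\varepsilon>0$, the input $(u',\varepsilon)$ reaches $v$ and produces $\varepsilon\lambda(K)$. The output at $v$ is a vector of rational functions. It agrees with $\varepsilon\lambda(K)$ on an open set, and hence identically. So all cells that meet $O_v$ have the same label.

If a point of $(0,1)^q$ lies on a grid hyperplane, each of its neighborhoods meets two cells that share a facet. Therefore $O_v$ contains no such point.

**One leaf yields many components.** There are $(2^m-2)^q$ cells whose closures lie in $(0,1)^q$, and each meets some $O_v$. Fix a leaf $v$ for which $O_v$ meets a family $\mathcal K$ of at least $2^{-t}(2^m-2)^q$ of them. Let $Q$ and $Q^\circ$ be the products of the polynomials $P$ and $P^\circ$ along its path. For a suitable integer $r$, the functions $\varepsilon^{-r}Q(\cdot,\varepsilon)$ converge to $Q^\circ$ uniformly on $[0,1]^q$ as $\varepsilon\to0$.

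For $K\in\mathcal K$, put $D_K=O_v\cap K$. These sets are open, nonempty and disjoint. The polynomial $Q^\circ$ vanishes on $\partial D_K$. Indeed, a boundary point with $Q^\circ\ne0$ would lie in $O_v$ by continuity. It would then avoid $\partial K$ and so lie in the open set $D_K$, which is impossible.

Choose $u_K\in D_K$ and let $\theta=\frac12\min_{K\in\mathcal K}|Q^\circ(u_K)|>0$. Fix $\varepsilon>0$ such that $|\varepsilon^{-r}Q-Q^\circ|<\theta$ on $[0,1]^q$. The set
$$Y=\{u\in\mathbb R^q:\ Q(u,\varepsilon)^2\ge\theta^2\varepsilon^{2r}\}$$
contains every $u_K$ and avoids every $\partial D_K$. It therefore has at least $|\mathcal K|$ connected components.

**A short path yields few components.** The polynomial $Q$ is computed by at most $4t$ additions, subtractions and multiplications, since each test contributes two multiplications. Introduce one variable and one equation of degree at most two for each operation. Add a variable $y$ and the equation $Q^2-\theta^2\varepsilon^{2r}=y^2$, where $Q$ now denotes the variable holding the final product.

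This presents $Y$ as the projection of a set defined by equations of degree at most two in at most $q+4t+1$ variables. Projection cannot increase the number of components. By Theorem 1,
$$2^{(m-1)q}\le(2^m-2)^q\le2^t\,3^{q+4t+1}.$$
Taking binary logarithms gives $(m-1)q\le8t+4q$. ∎

*Proof of Theorem 2.* The upper bound is Remark 1. For the lower bound, let $h$ be the $m$-fold composition of the tent map
$$y\mapsto2[y]^+-4[y-\tfrac12]^+.$$
It has $O(m)$ edges. For $0\le k<2^m$, it is affine on $[k2^{-m},(k+1)2^{-m}]$ with slope $(-1)^k2^m$.

For $q\le\lceil d/2\rceil$, the networks $F_{u,\varepsilon}$ of (1) share one architecture of size at most $C_0(q+m)$, where $C_0$ is absolute. The numbers $u_1,\dots,u_q,\varepsilon$ are weights, and we fix all other parameters. A tree that computes $A$ on this architecture thus becomes a tree with input $(u,\varepsilon)$.

Label the cell with indices $(k_1,\dots,k_q)$ by
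$$\lambda=2^m\sum_j(-1)^{k_j}A(\varphi_j).$$
The labels of cells sharing a facet differ by $\pm2^{m+1}A(\varphi_j)$ for some $j$, which is nonzero by Proposition 1. By Proposition 2, the tree satisfies the hypothesis of Lemma 1. Its depth is therefore at least $q(m-5)/8$.

Take $m=\lfloor n/(2C_0)\rfloor$ and $q=\min\{m,\lceil d/2\rceil\}$. The architecture has size at most $n$. Once $m\ge10$, the depth is at least $qm/16\ge c\,n\min\{n,d\}$. ∎

### A.3 Proof of Proposition 3

Suppose the algorithm exists. We use it only to compare $\|\hat A\|$ with thresholds, and we repeat each comparison logarithmically often and take a majority vote. With high probability, every outcome is then consistent with some estimate satisfying (2).

**Finding the bumps.** We run the construction of Section A.1 up to $q=\lceil d/2\rceil$. Its parameters are integers of size $O(d)$, apart from the factors $8^k$. Replacing each such factor by a chain of $k$ edges of weight 8 gives networks of size $O(d^2)$.

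Each stage has $O(d^4)$ candidate moves, and all of them preserve (I1)–(I3). We accept the first move whose new bumps have estimated norm at least $0.49/d$. The argument in Section A.1 that some move creates only visible scores does not use the visibility of earlier scores. By (2), that move passes the test. Also by (2), every accepted bump has $\|A(\varphi_j)\|\ge0.32/d$. This preprocessing takes time $d^{O(1)}$.

**The reduction.** Given $U,V\subseteq\{0,1\}^D$ of size $N$, let $d=\lceil N^\gamma\rceil$. Choose $\gamma>0$ so small that $d^2$, $d^C$ and the preprocessing time are $O(N)$. Split $U$ into $O(N/d)$ groups of $q$ vectors, repeating vectors if necessary.

For a group $u_1,\dots,u_q$, draw a uniformly random set $S\subseteq\{1,\dots,q\}$ and define
$$
\tilde a=\sum_j u_j\chi_j,\qquad\varphi=\sum_{j\in S}\varphi_j,\qquad
F=\min\Big\{\varphi,\ \sum_{v\in V}\big[\varphi-\langle\tilde a,v\rangle\big]^+\Big\}.
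$$
The network $F$ has values in $[0,1]$ and size $O(ND)$.

Let $J$ be the set of indices $j$ for which $u_j$ is orthogonal to some $v\in V$. Where $\varphi_j>0$, the root point equals $u_j$. Since $\langle u_j,v\rangle$ is a nonnegative integer and $\varphi\le1$, the summand for $v$ equals $\varphi$ there if $\langle u_j,v\rangle=0$, and zero otherwise. Hence $F=\sum_{j\in S\cap J}\varphi_j$, and
$$A(F)=\sum_{j\in S\cap J}A(\varphi_j).$$

If $J$ is empty, then $\|\hat A\|\le0.01/d$. If $j\in J$, changing whether $j$ belongs to $S$ changes $A(F)$ by a vector of norm at least $0.32/d$. With probability at least $1/2$ we therefore have $\|A(F)\|\ge0.16/d$, and then $\|\hat A\|\ge0.07/d$.

A constant number of draws per group thus decides the instance with bounded error. The total time is
$$O\big((N/d)\cdot ND\,d^{1-\delta}\log N\big)=O\big(N^{2-\gamma\delta}D\log N\big),$$
which contradicts the conjecture. ∎

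### A.4 Proof of Proposition 4

For a nonempty set $T$ of features, let $\mu_T(z)=\min_{i\in T}z_i$. Dummy, Symmetry and Completeness give $A_i(\mu_T)=1/|T|$ for $i\in T$.

We reduce from counting the vertex covers of a graph $(\{1,\dots,k\},E)$ with $E\neq\emptyset$. This is the problem of counting the solutions of a monotone 2-CNF formula, which is #P-complete (Valiant, 1979).

Let $\sum_{T\subseteq\{1,\dots,k\}}c_T\prod_{i\in T}y_i$ be the multilinear polynomial that agrees with the indicator of vertex covers on $\{0,1\}^k$. The full vertex set is a cover, so $\sum_Tc_T=1$.

For $r=1,\dots,k+1$, take $d=k+r$ and $R=\{k+1,\dots,k+r\}$. Define the polynomial-size network
$$f_r(z)=\min\Big\{\mu_R(z),\ \min_{\{i,j\}\in E}\max\{z_i,z_j\}\Big\}.$$
We have $f_r(z)>\tau$ exactly when the set $\{i:z_i>\tau\}$ contains $R$ and covers $E$. Thus, for every $\tau$,
$$\mathbb 1[f_r(z)>\tau]=\sum_Tc_T\,\mathbb 1[\mu_{T\cup R}(z)>\tau].$$
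Integrate over $\tau>\tau_0$, where $\tau_0<\min_iz_i$, and use $\sum_Tc_T=1$. This yields $f_r=\sum_Tc_T\,\mu_{T\cup R}$. With $a_j=\sum_{|T|=j}c_T$, Linearity gives
$$A_d(f_r)=\sum_{j=0}^k\frac{a_j}{j+r},\qquad r=1,\dots,k+1.$$
The coefficient matrix is the Hilbert matrix, which is invertible. Hence $k+1$ attributions determine $a_0,\dots,a_k$ in polynomial time. The number of vertex covers is $\sum_ja_j2^{k-j}$. ∎
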